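# Sharp Linearization Rates for Wide Neural Networks with Observation Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide network trained with a penalty on its distance from initialization approximates a Gaussian process posterior mean with observation noise. Calvo-Ordoñez et al. (2025) proved that a network of width $n$ stays within $O((\log n)^c/\sqrt n)$ of its linearization, provided the activation and its derivative are Lipschitz. This leaves two gaps: (i) the rate has no matching lower bound, and (ii) ReLU is excluded. We close both at every fixed depth and uniformly in training time. For (i), under the same condition on the activation, the error is $O(n^{-1/2})$ in the parameters and $O(n^{-1})$ in each prediction. For (ii), we prove rates $O(n^{-1/4})$ and $O(n^{-1/2})$ for activations with finitely many kinks. The best earlier prediction rate we know for deep ReLU networks is $n^{-1/6}$. Examples show that all four rates are attained.

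## 1 Introduction

The neural tangent kernel (NTK) of Jacot et al. (2018) turns the training of a very wide network into a linear problem (Lee et al., 2019). With the penalty $\frac\beta2\|\theta-\theta_0\|^2$ of Hu et al. (2020), the solution of that problem is a Gaussian process (GP) posterior mean with noise variance $\beta$. Calvo-Ordoñez et al. (2025, Theorem 4.3) showed that the penalized network follows the linear problem for all time. They also showed that shifting its output allows any prior mean. The accuracy of the resulting inference method depends on how fast the linearization error decays with width.

For smooth activations, their bound is $(\log n)^c/\sqrt n$. Results on unregularized training suggest that the true order is $1/n$ (Dyer and Gur-Ari, 2020; Huang and Yau, 2020). Those arguments need more derivatives of the activation, and the rigorous estimate of Huang and Yau loses powers of $\log n$ and of the training time.

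For deep ReLU networks, the usual analysis counts the neurons that an arbitrary bounded change of parameters could switch. This gives the rate $n^{-1/6}$, from Allen-Zhu et al. (2019) through Zhou et al. (2026). We show that training produces a much smaller error.

This paper makes four contributions.

- For activations with Lipschitz derivative, we prove a prediction error of $O(1/n)$ at each input, and $O(\sqrt{\log n}/n)$ uniformly over the unit ball.
- For ReLU and other activations with kinks, we prove a uniform prediction error of $O(n^{-1/2})$ at every fixed depth. Both results cover gradient flow, and gradient descent at every step size below the linear stability threshold.
- We deduce rates for computing an NTK-GP posterior mean with one shifted network.
- We give matching lower bounds for parameters and for predictions at a fixed input.

## 2 Preliminaries

**Network.** There are $L\ge1$ hidden layers, with $n_0=d$, $n_1=\dots=n_L=n$ and $n_{L+1}=1$. Write $\bar W^l=W^l/\sqrt{n_{l-1}}$ and
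$$x^0=x,\qquad h^l=\bar W^lx^{l-1}+b^l,\qquad x^l=\phi(h^l),\qquad f(x,\theta)=h^{L+1}.$$
At the initialization $\theta_0\in\mathbb R^p$, the entries of $W^l$ and $b^l$ are independent centered Gaussians with fixed positive variances $\sigma_{w,l}^2$ and $\sigma_{b,l}^2$. All inputs lie in the unit ball $\mathbb B\subset\mathbb R^d$. Unmarked norms are Euclidean or spectral.

**Activations: smooth versus kinked.** The function $\phi$ is nonconstant and Lipschitz. There is a finite set $\mathcal K$ such that $\phi'$ exists and is Lipschitz on each component of $\mathbb R\setminus\mathcal K$. We call $\phi$ *smooth* if $\mathcal K=\emptyset$, which is the regularity assumed by Calvo-Ordoñez et al. (2025). Otherwise we call it *kinked*. ReLU, leaky ReLU and SELU are kinked.

At a kink, $\phi'$ may take any value between its one-sided limits, chosen separately for each neuron, input and time. The Jacobian $J(x,\theta)\in\mathbb R^p$ denotes any resulting backpropagation gradient, or a convex combination of such gradients. Our bounds hold for every choice.

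**Neural tangent kernel.** Fix $J_0(x)=J(x,\theta_0)$ and put $\hat\Theta_{x,x'}=\langle J_0(x),J_0(x')\rangle$. Its deterministic limit is $\Theta_{x,x'}$ (Lemma A.3). For training inputs $\mathbf x=(x_1,\dots,x_N)$, let $J_0\in\mathbb R^{N\times p}$ have rows $J_0(x_i)$. We abbreviate $\hat\Theta=\hat\Theta_{\mathbf x,\mathbf x}$ and $\Theta=\Theta_{\mathbf x,\mathbf x}$.

**Training.** Fix $\beta\ge0$ and $\eta>0$. With $g_t=f(\mathbf x,\theta_t)-\mathbf y$ and $J_t=J(\mathbf x,\theta_t)$, training on $\frac12\|f(\mathbf x,\theta)-\mathbf y\|^2+\frac\beta2\|\theta-\theta_0\|^2$ reads
$$\partial\theta_t=-\eta\big(J_t^\top g_t+\beta(\theta_t-\theta_0)\big).\tag{1}$$
For gradient descent, $\partial z_t=z_{t+1}-z_t$. For gradient flow, $\partial$ is the time derivative, and we allow any locally absolutely continuous solution with measurable $J_t$. Throughout we assume
$$\beta+\lambda_{\min}(\Theta)>0,\qquad\text{and, for descent,}\qquad \eta\,(\beta+\lambda_{\max}(\Theta))<2.\tag{2}$$

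Training $f^{\rm lin}(x,\theta)=f(x,\theta_0)+\langle J_0(x),\theta-\theta_0\rangle$ in the same way gives
$$\theta^{\rm lin}_t=\theta_0+J_0^\top\alpha_t,\qquad \partial\alpha_t=-\eta\big((\hat\Theta+\beta I)\alpha_t+g_0\big),\qquad\alpha_0=0.\tag{3}$$

Constants $C,c>0$ may depend on $L,d,\phi,\beta,\eta$, the variances, the training inputs, and the numbers $R_0,\delta_0$ below. They never depend on $n$ or $t$. We write $Y_n=O_P(a_n)$ if $Y_n/a_n$ is bounded in probability as $n\to\infty$.

## 3 Motivation

Standard linearization proofs control $J(x,\theta)-J_0(x)$ in norm on a ball around $\theta_0$. This loses information in two ways. By (3), training should stay close to an $N$-dimensional affine space, which is a very small part of the ball. Also, to first order, predictions depend only on the components of $J(x,\theta)-J_0(x)$ along the initial gradients.

> **Main Research Question.** At what rate in the width does a regularized deep network approach its linearization, uniformly in time, and how does this rate depend on the activation?

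Section 4 gives upper bounds, Section 5 applies them to GP inference, and Section 6 shows that they are attained. For both kinds of activation, the prediction rate is the square of the parameter rate.

## 4 Sharp Linearization under Regularized Gradient Descent

For $X\subset\mathbb B$, we measure the prediction error and the kernel drift together:
$$\mathcal E(X)=\sup_{t\ge0}\ \sup_{x,x'\in X}\Big(\big|f(x,\theta_t)-f^{\rm lin}(x,\theta^{\rm lin}_t)\big|+\big|\langle J(x,\theta_t),J(x',\theta_t)\rangle-\hat\Theta_{x,x'}\big|\Big).$$

**Theorem 4.1 (Smooth activations).** *Let $\phi$ be smooth, $\delta_0,R_0>0$ and $x_*\in\mathbb B$. There is $C$ such that, for all large $n$, the following holds with probability at least $1-\delta_0$, simultaneously for all labels with $\|g_0\|\le R_0$:*
$$\sup_{t\ge0}\|\theta_t-\theta_t^{\rm lin}\|\le\frac C{\sqrt n},\qquad \mathcal E(\{x_*,x_1,\dots,x_N\})\le\frac Cn,\qquad \mathcal E(\mathbb B)\le\frac{C\sqrt{\log n}}n .$$

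**Theorem 4.2 (Kinked activations).** *Let $\phi$ be kinked. With the same quantifiers,*
$$\sup_{t\ge0}\|\theta_t-\theta_t^{\rm lin}\|\le\frac C{n^{1/4}},\qquad \mathcal E(\mathbb B)\le\frac C{\sqrt n}.$$

For fixed labels, $\|g_0\|=O_P(1)$, so the condition on $g_0$ is no restriction. The proofs combine a deterministic statement about training with an estimate for the random network.

### 4.1 Confinement to a Tube around the Linearized Trajectory

Call $\theta$ *regular* if $\|W^l\|,\|b^l\|\le B\sqrt n$ for all $l$. For a large constant $B\ge1$, the standard norm bound for Gaussian matrices makes $\theta_0$ regular with probability at least $1-\exp(-cn)$.

Call $\theta_0$ *stable* if the eigenvalues of $\hat\Theta+\beta I$, and $\beta$ itself when positive, lie in $[\mu,\infty)$ for flow or in $[\mu,2/\eta-\mu]$ for descent. By (2) and Lemma A.3, we can fix $\mu>0$ so that stability has probability tending to one.

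Put $A=1+R_0/\mu$. For $0<\varepsilon\le1$ define the convex tube
$$\mathcal T(\varepsilon)=\{\theta_0+J_0^\top\alpha+e:\ \|\alpha\|_\infty\le A,\ \|e\|\le\varepsilon\}.$$
From now on $X\subset\mathbb B$ contains the training inputs. Set
$$a_X(\varepsilon)=\sup\|J(x,\theta)-J_0(x)\|,\qquad \zeta_X(\varepsilon)=\sup|\langle J(x,\theta)-J_0(x),J_0(x')\rangle|,$$
with suprema over $x,x'\in X$ and $\theta\in\mathcal T(\varepsilon)$.

**Lemma 4.3.** *There is $c_*>0$ such that the following holds for large $n$. If $\theta_0$ is regular and stable, $\|g_0\|\le R_0$, and $a_X(\varepsilon)\le c_*\varepsilon$, then*
$$\sup_t\|\theta_t-\theta^{\rm lin}_t\|\le C\,a_X(\varepsilon),\qquad \mathcal E(X)\le C\big(\zeta_X(\varepsilon)+a_X(\varepsilon)^2\big).$$

The proof is in Appendix B. It uses neither a Hessian bound nor monotonicity of the loss, so it applies to ReLU and to large step sizes.

### 4.2 Variation of the Jacobian on the Tube

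**Proposition 4.4.** *Fix $\delta_0>0$ and $M\ge2A$, and let $X$ be deterministic with $|X|\le n^{3d}$. For $n$ large in terms of $M$, the following holds with probability at least $1-\delta_0$, with $C$ independent of $M$ and $X$.*

1. *If $\phi$ is smooth and $\varepsilon=Mn^{-1/2}$, then $a_X(\varepsilon)\le Cn^{-1/2}$ and $\zeta_X(\varepsilon)\le C(M+\sqrt{\log|X|})/n$.*
2. *If $\phi$ is kinked and $\varepsilon=Mn^{-1/4}$, then $a_X(\varepsilon)\le C\sqrt M\,n^{-1/4}$ and $\zeta_X(\varepsilon)\le CMn^{-1/2}$.*

*The same bounds hold for $X=\mathbb B$, with $\log n$ in place of $\log|X|$.*

Appendices C–E contain the proof. In the smooth case, the derivative of the kernel along a gradient is odd in the output weights, which makes it $O(1/n)$ at initialization. Without a third derivative of $\phi$, Taylor expansion cannot carry this bound to other parameters. We use a change of measure instead: on a likely event, the law of $\theta_0+J_0^\top\alpha$ is at most a constant times the law of $\theta_0$.

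In the kinked case, we split the change in preactivations into two parts. One has coordinates of typical size $n^{-1/2}$, and the other has small norm. Widening the tube by a factor $M$ then increases our bound on the Jacobian by only $\sqrt M$.

*Proof of Theorems 4.1 and 4.2.* Choose $M\ge2A$ so that $C\sqrt M\le c_*M$, with $C$ from Proposition 4.4 at failure probability $\delta_0/3$. Then $a_X(\varepsilon)\le c_*\varepsilon$ in both cases. Apply Lemma 4.3 to $X=\mathbb B$ and to $X=\{x_*,x_1,\dots,x_N\}$. ∎

## 5 NTK-GP Posterior Means with Arbitrary Prior Mean

Given a prior mean $m$, Calvo-Ordoñez et al. (2025) train the shifted network $\tilde f(x,\theta)=f(x,\theta)-f(x,\theta_0)+m(x)$. For a kernel $K$, the GP posterior mean is
$$\mathcal M_K(x)=m(x)+K_{x,\mathbf x}(K_{\mathbf x,\mathbf x}+\beta I)^{-1}(\mathbf y-m(\mathbf x)).$$

**Theorem 5.1.** *Fix $m$, $\mathbf y$ and $x\in\mathbb B$. The trained shifted network satisfies*
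$$\limsup_{t\to\infty}|\tilde f(x,\theta_t)-\mathcal M_{\hat\Theta}(x)|=\begin{cases}O_P(n^{-1}),&\phi\text{ smooth},\\ O_P(n^{-1/2}),&\phi\text{ kinked}.\end{cases}$$
*In both cases, $\limsup_{t\to\infty}|\tilde f(x,\theta_t)-\mathcal M_{\Theta}(x)|=O_P(n^{-1/2})$.*

*Proof.* Training $\tilde f$ is the same as training $f$ on labels for which $g_0=m(\mathbf x)-\mathbf y$. For stable $\theta_0$, (3) gives $\alpha_t\to-(\hat\Theta+\beta I)^{-1}g_0$. The first claim now follows from Theorems 4.1 and 4.2. By (2), $\mathcal M_K(x)$ is a smooth function of finitely many entries of $K$ near $\Theta$, so Lemma A.3 gives the second. ∎

Thus a deep ReLU network reaches the analytical posterior mean at the rate $n^{-1/2}$ that governs its kernel at initialization.

## 6 Sharpness of the Rates

One hidden layer and one observation suffice to match the upper bounds.

**Theorem 6.1.** *Take $L=N=1$, $x_1=0$, unit variances and any $\beta>0$. Run gradient flow with $g_0=-1$, as for the shifted network with $m=0$ and $y=1$. For every $\delta_0>0$ there is $c>0$ such that, for large $n$, with probability at least $1-\delta_0$,*
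$$\limsup_{t\to\infty}\|\theta_t-\theta_t^{\rm lin}\|\ge c\,\epsilon_n,\qquad \limsup_{t\to\infty}|f(0,\theta_t)-f^{\rm lin}(0,\theta_t^{\rm lin})|\ge c\,\epsilon_n^2,$$
*in each of the following cases:*

1. *$\epsilon_n=n^{-1/2}$, and every derivative of $\phi$ of positive order is bounded, as for tanh or softplus;*
2. *$\epsilon_n=n^{-1/4}$, and $\phi$ is the ReLU.*

The proof is in Appendix F. For ReLU, about $\sqrt n$ neurons are driven onto the kink, and their contributions to the error all have the same sign.

## 7 Related Work

**Linearization with smooth activations.** The closest result is that of Calvo-Ordoñez et al. (2025), which builds on Lee et al. (2019) and the Hessian bound of Liu et al. (2020). For descent with $\beta>0$, their proof takes $\eta\le\beta/(8(\lambda_{\max}(\Theta)+\beta)^2)$, which (2) relaxes. Mosig García (2026) proves a rate $\sqrt{\log n/n}$ to the infinite-width dynamics over bounded training times. That work covers general architectures but excludes ReLU.

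**Corrections of order $1/n$.** Dyer and Gur-Ari (2020) derive a $1/n$ kernel drift from a conjecture on correlation functions. Huang and Yau (2020, Corollary 2.4) bound the time derivative of the kernel by $(1+t)(\log n)^C/n$ up to a polynomial time. They treat unregularized flow, and assume bounded higher derivatives and linear independence of small sets of inputs. The cancellation of odd-order terms that we use appears in these works; see also Shem-Ur et al. (2024). Our change of measure is a finite-dimensional instance of Gaussian quasi-invariance (Ramer, 1974).

**ReLU networks.** With one hidden layer, each neuron's movement can be bounded directly, giving a kernel drift of order $n^{-1/2}$ (Du et al., 2019). Chaudhari and Moura (2026) obtain this order when only biases are trained. For deep networks, Zhou et al. (2026, Proposition 1) bound the uniform linearization error after $T$ steps by a multiple of $L^{7/3}(\eta T)^{2/3}n^{-1/6}$. They use a symmetric initialization without biases and track depth and sample size, so our improvement concerns width and training time. Geiger et al. (2020) argue heuristically that deep preactivations move by $n^{-1/2}$ each, and observe that ReLU changes the scaling of the kernel drift.

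## 8 Conclusion and Future Work

The optimal general rates for parameters and predictions are $(n^{-1/2},n^{-1})$ for smooth activations and $(n^{-1/4},n^{-1/2})$ for kinked ones. We have kept depth and sample size fixed and have not optimized the constants in either. We also leave open whether the factor $\sqrt{\log n}$ in the uniform bound of Theorem 4.1 is necessary.

## Appendix A. Estimates near Initialization

We use two standard facts about a standard Gaussian vector $G$ (see Pisier, 1986). If $F$ is $1$-Lipschitz, then $\mathbb P(F(G)>\mathbb EF(G)+s)\le\exp(-s^2/2)$. If $F$ is locally Lipschitz and integrable, and $q\ge2$, then
$$\|F(G)-\mathbb EF(G)\|_{L^q}\le C\sqrt q\,\big\|\,\|\nabla F(G)\|\,\big\|_{L^q},\tag{4}$$
with $C$ absolute.

### A.1 Deterministic estimates

Fix an input and put $D^l=\operatorname{diag}\phi'(h^l)$. The backward vectors are
$$\delta^{L+1}=1,\qquad r^l=(\bar W^{l+1})^\top\delta^{l+1},\qquad\delta^l=D^lr^l.$$
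The blocks of $J$ are $\delta^l(x^{l-1})^\top/\sqrt{n_{l-1}}$ and $\delta^l$. For a direction $v=(V^l,\nu^l)_l$, define
$$u^1[v]=\bar V^1x+\nu^1,\qquad u^{l+1}[v]=\bar V^{l+1}x^l+\nu^{l+1}+\bar W^{l+1}D^lu^l[v].$$
Then $\langle J,v\rangle=u^{L+1}[v]$. The bounds we prove for these Jacobians pass to their convex combinations.

Along an absolutely continuous path, $\frac d{d\tau}f(x,\theta_\tau)=\langle J(x,\theta_\tau),\dot\theta_\tau\rangle$ almost everywhere, for every choice of $J$. Indeed, at almost every time when a preactivation lies in $\mathcal K$, both it and its activation have derivative zero.

If all $\|W^l\|,\|b^l\|\le2B\sqrt n$, induction over the layers gives
$$\|x^l\|\le C\sqrt n,\qquad\|r^l\|,\|\delta^l\|,\|J\|\le C,\qquad\|u^l[v]\|\le C\|v\|.\tag{5}$$
In particular, $h^l$ and $x^l$ are $C$-Lipschitz in $\theta$ on this convex set. Fix a constant $R$ such that, for every regular $\theta_0$, the tube $\mathcal T(1)$ lies within distance $R/2$ of $\theta_0$. For large $n$, (5) holds whenever $\|\theta-\theta_0\|\le R$. A subscript $0$ denotes a value at $\theta_0$, and $\Delta$ denotes the change from $\theta_0$ to $\theta$.

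**Lemma A.1.** *If $\theta_0$ is regular, $\|\theta-\theta_0\|\le R$ and $\|v\|\le C$, then*
$$\|\Delta r^l\|+\|\Delta J\|\le C\Big(n^{-1/2}+\sum_{k\le L}\|\Delta D^kr_0^k\|\Big),\tag{6}$$
$$\|\Delta u^l[v]\|\le C\Big(n^{-1/2}+\sum_{k\le L}\|\Delta D^ku_0^k[v]\|\Big),\tag{7}$$
$$|\langle\Delta J,v\rangle|\le Cn^{-1/2}+\sum_{k\le L}|\langle r^k,\Delta D^ku_0^k[v]\rangle|.\tag{8}$$

*Proof.* For $1\le l\le L$ we have $\|\Delta\bar W^{l+1}\|\le Cn^{-1/2}$ and $\|\Delta x^l\|\le C$. Estimate (6) follows by downward induction from
$$\Delta r^l=(\bar W^{l+1})^\top\Delta\delta^{l+1}+(\Delta\bar W^{l+1})^\top\delta_0^{l+1},\qquad\Delta\delta^l=D^l\Delta r^l+\Delta D^lr_0^l,$$
and the formula for the blocks of $J$. Next, $\Delta u^1=0$ and
$$\Delta u^{l+1}=\bar W^{l+1}\big(D^l\Delta u^l+\Delta D^lu_0^l\big)+\big[\bar V^{l+1}\Delta x^l+\Delta\bar W^{l+1}D_0^lu_0^l\big].\tag{9}$$
The bracket has norm $O(n^{-1/2})$, which gives (7). Pairing (9) with $\delta^{l+1}$ gives
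$$\langle\delta^{l+1},\Delta u^{l+1}\rangle=\langle\delta^l,\Delta u^l\rangle+\langle r^l,\Delta D^lu_0^l\rangle+O(n^{-1/2}).$$
Summing over $l$ proves (8). ∎

### A.2 Conditioning on the hidden layers

Let $w=(W_0^{L+1})^\top$, and let $\mathbb E_w$ integrate over $w$ alone. Let $\mathcal H$ be the set of parameters with $\|W^l\|,\|b^l\|\le2B\sqrt n$ for $l\le L$. Take $X$ as in Proposition 4.4. Almost surely, no initial preactivation at a point of $X$ lies in $\mathcal K$.

For $x,x'\in X$ and $l\le L$, define a vector in $\mathbb R^n$ by
$$Z^l=|r_0^l|+|u_0^l[J_0(x')]|+\sum_{i=1}^N|u_0^l[J_0(x_i)]|.\tag{10}$$
Here $r_0^l$ and $u_0^l$ are computed at input $x$, and absolute values are entrywise.

**Lemma A.2.** *On $\mathcal H$, each vector inside an absolute value in (10) equals $n^{-1/2}\Gamma w$, where $\Gamma$ depends only on the hidden layers and the inputs, and $\|\Gamma\|\le C$. Consequently $Z^l$ is $Cn^{-1/2}$-Lipschitz in $w$, and*
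$$\mathbb E_w(Z_j^l)^4\le Cn^{-2},\qquad\big(\mathbb E_w\|Z^l\|_4^{2q}\big)^{1/q}\le Cn^{-1/2}\quad(2\le q\le\sqrt n).$$
*The event $\mathcal G$ that $\theta_0$ is regular and $\|Z^l\|_4\le Cn^{-1/4}$ for all $l,x,x'$ has probability tending to one.*

*Proof.* The vectors $r_0^l$ and the hidden-layer blocks of each gradient are linear in $w$. For $l\le L$, the map $u_0^l[\cdot]$ uses only those blocks and does not involve $w$. So each vector in (10) is linear in $w$. By (5), its norm is at most $C$ whenever $\|w\|\le\sqrt n$. This proves the representation.

Its coordinates are therefore Gaussian with variance at most $C/n$. This gives the fourth moments, and hence $\mathbb E_w\|Z^l\|_4\le Cn^{-1/4}$. The function $\|Z^l\|_4$ is also $Cn^{-1/2}$-Lipschitz, so (4) gives the higher moments. A deviation of $n^{-1/4}$ has probability at most $\exp(-c\sqrt n)$, and a union bound finishes the proof. ∎

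### A.3 Convergence of the kernel at initialization

**Lemma A.3.** *For fixed $x,x'$, there is a deterministic $\Theta_{x,x'}$ with $\hat\Theta_{x,x'}=\Theta_{x,x'}+O_P(n^{-1/2})$.*

*Proof.* We follow the conditioning argument of Arora et al. (2019). Primes on network quantities refer to $x'$. Since
$$\hat\Theta_{x,x'}=\sum_{l=1}^{L+1}\big(1+\langle x^{l-1},x'^{\,l-1}\rangle/n_{l-1}\big)\langle\delta^l,\delta'^{\,l}\rangle,$$
it suffices to treat each factor. Assume $x\ne x'$. For $x=x'$, use scalar variances below.

Given the earlier layers, the pairs $(h_j^l,h_j'^{\,l})$ are i.i.d. centered Gaussians. Their covariance $\hat K^l$ is $\sigma_{w,l}^2$ times the normalized Gram matrix of $x^{l-1},x'^{\,l-1}$, plus $\sigma_{b,l}^2\mathbf 1\mathbf 1^\top$. The matrix $K^1=\hat K^1$ is deterministic and positive definite.

Suppose $\hat K^l=K^l+O_P(n^{-1/2})$ with $K^l$ positive definite. Gaussian expectations of polynomially bounded functions are smooth in the covariance near $K^l$. By Chebyshev's inequality, $\hat K^{l+1}$ and $\operatorname{tr}(D^lD'^{\,l})/n$ are thus within $O_P(n^{-1/2})$ of deterministic limits. The limit $K^{l+1}$ is positive definite. Otherwise $\phi(U)=\phi(V)$ almost surely for a nondegenerate Gaussian pair, which would make $\phi$ constant.

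For the backward factors, let $P$ project onto the span of $x^l,x'^{\,l}$. Take an independent copy $W^\circ$ of $W^{l+1}$ and put $\tilde W=W^{l+1}(I-P)+W^\circ P$. Given the first $l$ layers, $\tilde W$ has the law of $W^{l+1}$. It is independent of $\delta^{l+1},\delta'^{\,l+1}$, because these use $W^{l+1}$ only through $W^{l+1}P$.

Replacing $W^{l+1}$ by $\tilde W$ in the formula for $r^l$ changes it by $n^{-1/2}P(W^\circ)^\top\delta^{l+1}-Pr^l$. Since $P$ has rank at most two, both terms are $O_P(n^{-1/2})$, the second by Lemma A.2. The same holds for $r'^{\,l}$. Chebyshev's inequality over the independent columns of $\tilde W$ now gives
$$\langle\delta^l,\delta'^{\,l}\rangle=\sigma_{w,l+1}^2\,\frac{\operatorname{tr}(D^lD'^{\,l})}n\,\langle\delta^{l+1},\delta'^{\,l+1}\rangle+O_P(n^{-1/2}).$$
Downward induction completes the proof. ∎

## Appendix B. Proof for Regularized Gradient Flow and Gradient Descent

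We prove Lemma 4.3. For descent, $\int_0^t ds$ means $\sum_{s=0}^{t-1}$. Write $a=a_X(\varepsilon)$ and $\zeta=\zeta_X(\varepsilon)$, and note that $\zeta\le Ca$.

By stability and variation of constants, a solution of $\partial z_t=-\eta((\hat\Theta+\beta I)z_t+\omega_t)$ with $z_0=0$ satisfies
$$\|z_t\|\le\mu^{-1}\sup_{s<t}\|\omega_s\|.\tag{11}$$
In particular, $\|\alpha_t\|\le A-1$.

Define $\hat\alpha_t$ and $e_t$, both starting at zero, by
$$\partial\hat\alpha_t=-\eta(\beta\hat\alpha_t+g_t),\qquad\partial e_t=-\eta\big(\beta e_t+(J_t-J_0)^\top g_t\big).$$
Comparison with (1) shows that $\theta_t=\theta_0+J_0^\top\hat\alpha_t+e_t$. Call a time $s$ *good* if $\|\hat\alpha_s\|\le A$ and $\|e_s\|\le\varepsilon$. At good times, $\theta_s\in\mathcal T(\varepsilon)$. Suppose that all $s<t$ are good.

**First step: the transverse motion.** We have
$$e_t=-\int_0^tk_{t,s}(J_s-J_0)^\top g_s\,ds,$$
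where $k_{t,s}=\eta\exp(-\eta\beta(t-s))$ for flow and $k_{t,s}=\eta(1-\eta\beta)^{t-1-s}$ for descent. We claim that $\int_0^t|k_{t,s}|\,\|g_s\|\,ds\le C$.

If $\beta>0$, stability gives $\int_0^t|k_{t,s}|\,ds\le1/\mu$, and (5) gives $\|g_s\|\le C$.

If $\beta=0$, then $\partial g_s=-\eta\tilde J_sJ_s^\top g_s$. For flow, $\tilde J_s=J_s$. For descent and $s+1<t$, $\tilde J_s$ is the average Jacobian on the segment $[\theta_s,\theta_{s+1}]$, which lies in the tube. Hence $\|\tilde J_sJ_s^\top-\hat\Theta\|\le Ca\le\mu/2$ if $c_*$ is small. For $s<t$, it follows that $\|g_s\|$ is at most $R_0\exp(-\eta\mu s/2)$ for flow and $R_0(1-\eta\mu/2)^s$ for descent. This proves the claim.

Therefore, at time $t$ and at all earlier times,
$$\|e_t\|\le Ca,\qquad|\langle J_0(x),e_t\rangle|\le C\zeta\quad(x\in X).\tag{12}$$

**Second step: the nonlinear remainder.** Put
$$\rho_s(x)=f(x,\theta_s)-f(x,\theta_0)-\hat\Theta_{x,\mathbf x}\hat\alpha_s.$$
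Let $\bar J$ be the average of $J(x,\cdot)$ on $[\theta_0,\theta_s]$. The chain rule gives
$$\rho_s(x)=\langle J_0(x),e_s\rangle+\langle\bar J-J_0(x),J_0^\top\hat\alpha_s\rangle+\langle\bar J-J_0(x),e_s\rangle.$$
At every good time $s\le t$, (12) thus yields $|\rho_s(x)|\le C(\zeta+a^2)$ for $x\in X$.

**Third step: the tangential motion.** Since $g_s=g_0+\hat\Theta\hat\alpha_s+\rho_s(\mathbf x)$,
$$\partial(\hat\alpha_s-\alpha_s)=-\eta\big((\hat\Theta+\beta I)(\hat\alpha_s-\alpha_s)+\rho_s(\mathbf x)\big).$$
By (11), $\|\hat\alpha_t-\alpha_t\|\le C(\zeta+a^2)$. For small $c_*$ we obtain $\|\hat\alpha_t\|\le A-\frac12$ and $\|e_t\|\le\varepsilon/2$. So all times are good, by induction for descent and by continuity for flow.

The bounds on parameters and predictions now follow from
$$\theta_t-\theta_t^{\rm lin}=J_0^\top(\hat\alpha_t-\alpha_t)+e_t,\qquad f(x,\theta_t)-f^{\rm lin}(x,\theta_t^{\rm lin})=\rho_t(x)+\hat\Theta_{x,\mathbf x}(\hat\alpha_t-\alpha_t).$$
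On the tube, the kernel drift is at most $2\zeta+a^2$. ∎

## Appendix C. Proof of Proposition 4.4 for Smooth Activations

We may assume $\phi\in C^\infty$, because the constants and width thresholds below depend on $\phi$ only through bounds on $|\phi(0)|$, $|\phi'|$ and $|\phi''|$. Indeed, mollification preserves such bounds, and $\phi,\phi'$ converge uniformly. For fixed $n$, $A$ and $\theta_0$, the quantities $a_X,\zeta_X$ then converge. Fatou's lemma transfers the probability estimate.

Write $H=\nabla_\theta^2f$, and let $\odot$ be the entrywise product. Differentiating the recursion for $u^l$, as in (9), gives
$$H[v,v']=\sum_{l=1}^L\Big(\big\langle\phi''(h^l)\odot r^l,\ u^l[v]\odot u^l[v']\big\rangle+\frac1{\sqrt n}\big\langle\delta^{l+1},\ V^{l+1}D^lu^l[v']+V'^{\,l+1}D^lu^l[v]\big\rangle\Big).\tag{13}$$

**First step: Hessian bounds on a ball.** Work on $\mathcal G$, with $x,x'\in X$ and $\|\theta-\theta_0\|\le R$. Then
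$$\|\Delta D^lZ^l\|\le C\|\Delta h^l\|\,\|Z^l\|_\infty\le Cn^{-1/4}.$$
By (6) and (7), the vectors $r^l$ and $u^l[J_0(x')]$ at $\theta$ still have $\ell_4$ norm at most $Cn^{-1/4}$. Hölder's inequality with exponents $(4,4,2)$ in (13) gives
$$\|H(x,\theta)\|\le Cn^{-1/4},\qquad\|H(x,\theta)J_0(x')\|\le Cn^{-1/2}.\tag{14}$$

For $\alpha\in I=[-A,A]^N$, put $\theta^\alpha=\theta_0+J_0^\top\alpha$ and
$$Q_{x,x'}(\alpha)=\langle J(x,\theta^\alpha)-J_0(x),J_0(x')\rangle.$$
Integrate (14) from $\theta_0$ to $\theta^\alpha$, and then to $\theta^\alpha+e$. With $\varepsilon=Mn^{-1/2}$ this yields
$$a_X(\varepsilon)\le Cn^{-1/2}+CMn^{-3/4},\qquad\zeta_X(\varepsilon)\le\max_{x,x'}\sup_I|Q_{x,x'}|+CM/n.\tag{15}$$
The first bound is as required once $n\ge M^4$.

Fix $x,x'$ and set $T_i(\theta)=H(x,\theta)[J(x_i,\theta),J(x',\theta)]$. We have $\partial Q_{x,x'}/\partial\alpha_i=H(x,\theta^\alpha)[J_0(x_i),J_0(x')]$. The gradients at $\theta^\alpha$ and $\theta_0$ differ by $O(n^{-1/2})$, so (14) gives
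$$|\partial Q_{x,x'}/\partial\alpha_i-T_i(\theta^\alpha)|\le C/n.\tag{16}$$

**Second step: cancellation at initialization.** We claim that
$$\|\mathbf 1_{\mathcal H}(\theta_0)\,T_i(\theta_0)\|_{L^q}\le C\sqrt q/n\qquad(2\le q\le\sqrt n).\tag{17}$$
Fix hidden layers satisfying the bounds in $\mathcal H$, and substitute the two gradients into (13).

By Lemma A.2, the first inner product is a homogeneous cubic in $w$. Its gradient in $w$ has norm at most $Cn^{-1/2}\|Z^l\|_4^2$.

Each remaining term is $n^{-1/2}$ times a product of $\delta^{l+1}$, a weight block of a gradient, $D^l$, and a vector $u^l$. If $l<L$, the three factors other than $D^l$ are linear in $w$, with norms at most $C\|w\|/\sqrt n$. If $l=L$, only $u^L$ depends on $w$, and the other factors are bounded.

Thus $T_i$ is odd in $w$, so $\mathbb E_wT_i=0$. Moreover,
$$\|\nabla_wT_i\|\le\frac C{\sqrt n}\sum_l\|Z^l\|_4^2+\frac Cn\Big(1+\frac{\|w\|^2}n\Big).$$
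By Lemma A.2 and (4), the right side has $L^q$ norm at most $C/n$. Applying (4) to $T_i$ proves (17).

**Third step: Frobenius norm and trace.** Suppose (5) holds. The first bilinear form in (13) has matrix $U^\top\operatorname{diag}(\phi''(h^l)\odot r^l)U$, where $U=u^l[\cdot]$ and $\|U\|\le C$. Its rank is at most $n$, and its Frobenius norm is at most $C\|r^l\|\le C$. Each of the other two forms has rank at most $n$ and spectral norm at most $Cn^{-1/2}$. Hence
$$\|H\|_F\le C,\qquad|\operatorname{tr}H|\le C\sqrt n.$$

Let $\Sigma$ be the diagonal covariance of $\theta_0$. For fixed hidden layers, both
$$\operatorname{tr}H(x_i,\theta_0)\qquad\text{and}\qquad\langle\Sigma^{-1}\theta_0,J_0(x_i)\rangle-\sigma_{b,L+1}^{-2}b_0^{L+1}$$
are linear in $w$. On $\mathcal H$, both are at most $C\sqrt n$ in absolute value when $\|w\|\le\sqrt n$. For the second, this follows from (5) and
$$\langle\Sigma^{-1}\theta,J\rangle=\sum_l\langle\delta^l,\ \sigma_{w,l}^{-2}\bar W^lx^{l-1}+\sigma_{b,l}^{-2}b^l\rangle.$$
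So both are conditionally centered Gaussians of bounded variance. For a large constant $C$, the event
$$\Omega=\mathcal G\cap\big\{|\operatorname{tr}H(x_i,\theta_0)|+|\langle\Sigma^{-1}\theta_0,J_0(x_i)\rangle|\le C\ \text{ for all }i\le N\big\}$$
therefore has probability at least $1-\delta_0/2$.

**Fourth step: change of measure.** For every $\alpha\in I$ and measurable $F\ge0$, we claim that
$$\mathbb E[\mathbf 1_\Omega F(\theta^\alpha)]\le C\,\mathbb EF(\theta_0).\tag{18}$$
Let $\Phi(\theta)=\theta+\sum_i\alpha_iJ(x_i,\theta)$, so that $\theta^\alpha=\Phi(\theta_0)$. If $\theta,\theta'\in\Omega$ have the same image, then $\|\theta-\theta'\|\le R$. By (14), $\|\theta-\theta'\|\le Cn^{-1/4}\|\theta-\theta'\|$. Hence $\Phi$ is injective on $\Omega$ for large $n$.

Its derivative is $\mathrm{Id}+H_\alpha$, where $H_\alpha=\sum_i\alpha_iH(x_i,\cdot)$ has norm at most $1/2$ on $\Omega$. Since $\log(1+s)\ge s-s^2$ for $|s|\le1/2$,
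$$\log\det D\Phi\ge\operatorname{tr}H_\alpha-\|H_\alpha\|_F^2\ge-C.$$
Let $\pi$ be the density of $\theta_0$, and let $v=\Phi(\theta)-\theta$. On $\Omega$,
$$\log\pi(\Phi(\theta))-\log\pi(\theta)=-\langle\Sigma^{-1}\theta,v\rangle-\tfrac12\langle\Sigma^{-1}v,v\rangle\ge-C.$$
The change-of-variables formula now proves (18):
$$\int_\Omega(F\circ\Phi)\,\pi\le C\int_\Omega(F\circ\Phi)(\pi\circ\Phi)\det D\Phi\le C\int F\pi.$$

**Fifth step: uniformity in $\alpha$.** Let $2N\le q\le\sqrt n$. On $\Omega$ we have $\theta^\alpha\in\mathcal H$. Apply (18) to $F=\mathbf 1_{\mathcal H}|T_i|^q$, and use (16) and (17). For each $\alpha\in I$ this gives
$$\mathbb E\big[\mathbf 1_\Omega\|\nabla Q_{x,x'}(\alpha)\|^q\big]\le(C\sqrt q/n)^q.$$
Give $I$ its uniform probability measure. Since $Q_{x,x'}(0)=0$, Morrey's inequality on the $N$-dimensional cube gives
$$\sup_I|Q_{x,x'}|\le C\|\nabla Q_{x,x'}\|_{L^{2N}(I)}\le C\|\nabla Q_{x,x'}\|_{L^q(I)}.$$
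By Fubini's theorem and Markov's inequality, after enlarging $C$,
$$\mathbb P\Big(\Omega\cap\big\{\sup_I|Q_{x,x'}|>C\sqrt q/n\big\}\Big)\le\exp(-q).$$
Take $q=2N+\log(2|X|^2/\delta_0)$, assuming $\delta_0<1$ as we may. A union bound over $x,x'$ and (15) prove part 1. ∎

## Appendix D. Proof of Proposition 4.4 for Kinked Activations

All constants in this appendix are independent of $M$. Fix $x,x'\in X$, and put
$$\kappa_j^l=\operatorname{dist}(h_{0,j}^l(x),\mathcal K),\qquad\psi_j^l=(Z_j^l-\kappa_j^l/M)_+.$$

**First step: neurons near a kink carry little weight.** We show that, with probability tending to one,
$$\|\psi^l\|\le C\sqrt M\,n^{-1/4}\qquad\text{for all }l,x,x'.\tag{19}$$
Drop the index $l$, and let $Y_j=\min\{1,M^2/(n\kappa_j^2)\}$. Condition on $W_0^l$ and the earlier layers. The biases make the $h_{0,j}^l$ independent with bounded densities. Hence the $Y_j$ are conditionally independent, with means at most
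$$C\int_{\mathbb R}\min\{1,M^2/(ns^2)\}\,ds\le CM/\sqrt n.$$
Using $\exp(y)\le1+2y$ on $[0,1]$, we get $\mathbb E\exp(\sum_jY_j)\le\exp(CM\sqrt n)$. After enlarging $C$, it follows that $\sum_jY_j\le CM\sqrt n$ outside an event of probability $\exp(-\sqrt n)$.

The $\kappa_j$ do not depend on $w$, and $\psi_j^2\le\min\{Z_j^2,\ M^2Z_j^4/\kappa_j^2\}$. On $\mathcal H$ and the preceding event, Lemma A.2 therefore gives
$$\mathbb E_w\|\psi\|^2\le\frac Cn\sum_jY_j\le CMn^{-1/2}.$$
The function $\|\psi\|$ is $Cn^{-1/2}$-Lipschitz in $w$. It exceeds its conditional mean by $n^{-1/4}$ with probability at most $\exp(-c\sqrt n)$. A union bound proves (19).

From now on we work on $\mathcal G$ and the event (19). The rest of the proof is deterministic.

**Second step: the forward pass.** Let $\theta=\theta_0+v+e$, where $v=J_0^\top\alpha$, $\|\alpha\|_\infty\le A$ and $\|e\|\le Mn^{-1/4}\le1$. Define
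$$\xi^l=\Delta h^l-u_0^l[v],\qquad S^l=\{j:\kappa_j^l\le|\Delta h_j^l|\},\qquad\chi^l=\mathbf 1_{S^l}+|\Delta h^l|.$$
Write $\Delta x^l=\tilde D^l\Delta h^l$, where $\tilde D^l$ is the diagonal matrix of secant slopes. Use the initial derivative where $\Delta h^l_j=0$. A neuron outside $S^l$ meets no kink between its two preactivations, so
$$|\Delta D_{jj}^l|+|(\tilde D^l-D_0^l)_{jj}|\le C\chi_j^l.\tag{20}$$

We have $|u_0^l[v]|\le AZ^l$ entrywise. For $j\in S^l$, this gives
$$Z_j^l\le\psi_j^l+\kappa_j^l/M\le\psi_j^l+(AZ_j^l+|\xi_j^l|)/M.$$
Since $M\ge2A$, we obtain $Z_j^l\le2\psi_j^l+2|\xi_j^l|/M$ on $S^l$. Also $\|\Delta h^l\odot Z^l\|\le C\|Z^l\|_4\le Cn^{-1/4}$. Together with (19), these bounds give
$$\|\chi^l\odot Z^l\|\le C\sqrt M\,n^{-1/4}+2\|\xi^l\|/M.\tag{21}$$

Let $E^l$ and $e_b^l$ be the weight and bias blocks of $e$. Then $\|\xi^1\|\le C\|e\|$, and
$$\xi^{l+1}=\bar E^{l+1}x_0^l+e_b^{l+1}+\Delta\bar W^{l+1}\Delta x^l+\bar W_0^{l+1}\big(\tilde D^l\xi^l+(\tilde D^l-D_0^l)u_0^l[v]\big).$$
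By (5) and (20),
$$\|\xi^{l+1}\|\le C\big(\|e\|+n^{-1/2}+\|\xi^l\|+\|\chi^l\odot Z^l\|\big).$$
Induction using (21) yields $\|\xi^l\|\le CMn^{-1/4}$ for all $l\le L$. Substituting this back into (21),
$$\|\chi^l\odot Z^l\|\le C\sqrt M\,n^{-1/4}.\tag{22}$$

**Third step: the Jacobian.** Since $|r_0^l|\le Z^l$, estimates (6), (20) and (22) give
$$\|\Delta r^l\|+\|\Delta J\|\le C\sqrt M\,n^{-1/4}.$$
This is the bound on $a_X$. For $\zeta_X$, apply (8) in the direction $J_0(x')$, and split $r^l=\Delta r^l+r_0^l$. Each summand is at most a constant times
$$\|\Delta r^l\|\,\|\chi^l\odot Z^l\|+\|\mathbf 1_{S^l}\odot Z^l\|^2+\|\Delta h^l\|\,\|Z^l\|_4^2\le CMn^{-1/2}.$$
This proves part 2. ∎

## Appendix E. Extension to All Inputs

Let $X$ consist of the training inputs and an $n^{-2}$-net of $\mathbb B$. We can take $|X|\le N+(3n^2)^d\le n^{3d}$ for large $n$. Let $\varepsilon$ be either radius in Proposition 4.4.

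Given $x\in\mathbb B$, choose a nearest net point $\bar x$. For $\theta\in\mathcal T(\varepsilon)$, obtain $\theta'$ by adding $\bar W^1(x-\bar x)$ to $b^1$. This change has norm $O(n^{-3/2})$, so $\theta'\in\mathcal T(2\varepsilon)$. All preactivations at $(x,\theta)$ and $(\bar x,\theta')$ coincide. With the same choices at kinks, the two Jacobians differ only in the $W^1$ block, and by $O(n^{-2})$.

This comparison applies also at $\theta=\theta_0$. In particular, $\|J_0(x')-J_0(\bar x')\|\le a_X(2\varepsilon)+Cn^{-2}$. Apply it to both terms of $J(x,\theta)-J_0(x)$, and replace $J_0(x')$ by $J_0(\bar x')$ in the inner product. We obtain
$$a_{\mathbb B}(\varepsilon)\le2a_X(2\varepsilon)+Cn^{-2},\qquad\zeta_{\mathbb B}(\varepsilon)\le2\zeta_X(2\varepsilon)+2a_X(2\varepsilon)^2+Cn^{-2}.$$
The finite-set bounds with $2M$ in place of $M$ complete the proof of Proposition 4.4. ∎

## Appendix F. Proof of the Lower Bounds

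In the setting of Theorem 6.1, write $z_j=(w_j,b_j)$ for the initial output weight and bias of neuron $j$, and put $F(w,b)=w\phi(b)$. Then
$$f(0,\theta_0)=b_0^2+n^{-1/2}\sum_jF(z_j),\qquad\hat\Theta=1+n^{-1}\sum_j\|\nabla F(z_j)\|^2,$$
where $b_0^2$ is the output bias. The first-layer weights do not move.

The regularized loss has derivative $-\|\dot\theta_t\|^2/\eta$ almost everywhere. So the trajectory is bounded, and along some sequence $t_k\to\infty$ we have $\dot\theta_{t_k}\to0$, $\theta_{t_k}\to\theta^*$ and $J_{t_k}\to J^*$. The limit $J^*$ is a Jacobian at $\theta^*$, and
$$\theta^*=\theta_0+\gamma J^*,\qquad\beta\gamma=1-f(0,\theta^*)+f(0,\theta_0).$$
The linearized flow converges to $\theta_0+\gamma^{\rm lin}J_0(0)$, where $\gamma^{\rm lin}=1/(\hat\Theta+\beta)$. Setting $U=f(0,\theta^*)-f(0,\theta_0)-\gamma\hat\Theta$, we find
$$f(0,\theta^*)-f^{\rm lin}(0,\theta_\infty^{\rm lin})=\beta(\gamma^{\rm lin}-\gamma)=\beta\gamma^{\rm lin}U.\tag{23}$$
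By Theorems 4.1 and 4.2, $\gamma-\gamma^{\rm lin}=O_P(\epsilon_n^2)$. Hence both numbers converge in probability to $\gamma_0=1/(\Theta+\beta)>0$. Put $s=\gamma/\sqrt n$.

**Smooth case.** Each neuron satisfies $z_j^*=z_j+s\nabla F(z_j^*)$. All derivatives of $F$ grow at most linearly. For small $s$ we thus have $\|z^*-z\|\le Cs(1+\|z\|)$, and repeated Taylor expansion gives
$$\nabla F(z^*)=\nabla F(z)+s\,\nabla^2F(z)\nabla F(z)+O\big(s^2(1+\|z\|)^C\big),$$
$$F(z^*)=F(z)+s\|\nabla F(z)\|^2+s^2P_2(z)+s^3P_3(z)+O\big(s^4(1+\|z\|)^C\big).$$
Here $P_3$ is a fixed function of polynomial growth, and
$$P_2=\tfrac32\nabla^2F[\nabla F,\nabla F]=3w\,\phi(b)\phi'(b)^2+\tfrac32w^3\phi'(b)^2\phi''(b).$$
The function $P_2$ is odd in $w$. It is not identically zero, because $\phi$ is nonconstant. By the central limit theorem and the law of large numbers,
$$nU=\gamma^2n^{-1/2}\sum_jP_2(z_j)+\gamma^3n^{-1}\sum_jP_3(z_j)+O_P(n^{-1/2})$$
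converges in law to a nondegenerate Gaussian. With (23), this proves the prediction bound.

The first coordinate of $\nabla^2F\,\nabla F$ is $w\phi'(b)^2$. Therefore, in probability,
$$n\|J^*-J_0(0)\|^2\to\gamma_0^2\,\mathbb E\|\nabla^2F\,\nabla F\|^2>0.$$
Since $\theta^*-\theta_\infty^{\rm lin}=\gamma(J^*-J_0(0))+O_P(1/n)$, the parameter bound follows.

**ReLU case.** Put $s_0=\gamma_0/(2\sqrt n)$. With probability tending to one, both $s$ and $\gamma^{\rm lin}/\sqrt n$ lie in $[s_0,4s_0]$.

A neuron with $b<0$ never moves. For $b>0$, stationarity reads
$$w^*=w+s(b^*)_+,\qquad b^*=b+sw^*D,$$
where $D$ is a ReLU derivative at $b^*$. These equations exclude $b^*<0$. If $b^*>0$, they give $(1-s^2)(w^*,b^*)=(w+sb,\ b+sw)$. If $b^*=0$, they force $b+sw\le0$. In both cases $b^*=(b+sw)_+/(1-s^2)$. Writing $r_-=\max(-r,0)$, we get
$$(1-s^2)^2F(z^*)=(w+sb)(b+sw)_+=(1+s^2)wb+s(w^2+b^2)+(w+sb)(b+sw)_-.$$
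Because $n^{-1/2}\sum_jw_j(b_j)_+=O_P(1)$, summing over neurons yields
$$U=\frac1{(1-s^2)^2\sqrt n}\sum_{j:\,b_j>0}(w_j+sb_j)(b_j+sw_j)_-+O_P(1/n).$$
Every summand is nonpositive, since $0<b<-sw$ implies $w+sb<(1-s^2)w<0$.

Consider $\mathcal I=\{j:w_j\le-1,\ 0<b_j\le s_0/2\}$. Its size is binomial with mean of order $\sqrt n$, so $|\mathcal I|\ge c\sqrt n$ with probability tending to one. Each $j\in\mathcal I$ contributes at most $-s_0/4$ to the sum. Thus $U\le-cn^{-1/2}$ with probability tending to one, and (23) gives the prediction bound.

Finally, for $j\in\mathcal I$ we have $b_j^*=0$, whereas the linearized bias is $b_j+\gamma^{\rm lin}w_j/\sqrt n\le-s_0/2$. Hence
$$\|\theta^*-\theta_\infty^{\rm lin}\|\ge\tfrac12s_0\sqrt{|\mathcal I|}\ge cn^{-1/4}.\qquad∎$$
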